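# Multiscale Truncation for Markov Sources Under Edit Attacks: Optimality up to Polylogarithmic Factors in the Budget

Claude

*Autonomous unpublished manuscript*

***Abstract*—Truncation is an asymptotically optimal defense against sparse attacks on Gaussian mixtures with independent coordinates. Text departs from that model in two ways: its tokens are dependent, and the adversary can insert and delete tokens as well as replace them. We study strings of length $d$ drawn from known Markov chains and an adversary who makes $k$ arbitrary edits. Nothing is assumed about alphabet size, mixing time, or transition probabilities. For two equally likely chains, we construct a score that is linear in gapped trigram counts, with weights truncated in proportion to the scale of the gap. Up to any fixed additive error, its robust cross-entropy at budget $k$ is at most the optimum over all scores at budget $O(k\log^2 d)$. For a labeled mixture of $M$ chains, a function of the pairwise scores has robust classification error at most $\delta$ above the optimum at budget $k(\log d)^{O(1)}$. Here $M$ and $\delta$ are fixed, and the exponent depends on them. Classifiers that sum functions of short contiguous windows admit no such guarantee.**

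***Index Terms*—Robust classification, sparse attack, edit distance, Markov chains, truncation.**

## I. Introduction

A classifier of text or executable code can often be misled by changing a few tokens [4], [5]. Two questions follow for any given data distribution: how many changes can the best classifier withstand, and can an efficient classifier come close?

Beliaev, Delgosha, Hassani, and Pedarsani [1], building on [2], answered these questions for two Gaussian classes with a common diagonal covariance under $\ell_0$–attacks. Up to a vanishing difference in error, the best truncated linear classifier tolerates the optimal budget within a factor $O(\log^2 d)$. They suggested that truncation should also work for natural language, and they asked for a multiclass theory.

Their analysis treats one coordinate at a time, and this is not possible for sequences. When tokens are dependent, changing one token undetectably may force the adversary to rewrite a long stretch around it. The cost of destroying a piece of evidence then depends on the source at all length scales. Insertions and deletions add a second difficulty, because they remove the coordinate system.

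We resolve both difficulties for arbitrary Markov sources. The idea is to place a random skip list on the string. Read from the top level down, the skip list of a Markov chain is a branching process whose rules never mention positions. A decision at level $j$ governs about $2^j$ tokens, so the adversary can erase it with about $2^j$ deletions. Conversely, a single edit reaches level $j$ with probability about $2^{-j}$. These two quantities match, which suggests truncating the log-likelihood ratio of each level-$j$ decision at a threshold proportional to $2^j$.

Our contributions are as follows.

- We introduce *multiscale truncation*, a linear score with a deterministic certificate against edits. For finite alphabets it can be built from the transition matrices and evaluated in polynomial time.
- For any two equally likely Markov sources, we prove that it attains the optimal robust cross-entropy, up to any fixed additive error and a factor $O(\log^2 d)$ in the budget.
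- For any labeled mixture of a fixed number of Markov sources, we obtain the optimal robust classification error, up to any fixed additive error and a polylogarithmic factor in the budget. This gives asymptotic optimality of the budget exponent, the criterion of [1], for multiclass problems with dependent tokens and edit attacks.

Section II discusses earlier work, and Section III defines the model. Section IV describes the classifier, and Section V states its guarantees. Section VI concludes, and the Appendices contain the main proofs.

## II. Related Work

The closest results are [1], [2], and [3], the last of which treats i.i.d. non-Gaussian noise. All three prove optimality for two classes, conditionally independent coordinates, and substitutions. Their lower bounds make individual coordinates uninformative, and our attack does the same to subtrees. Barni and Tondi [6] study the asymptotic distinguishability of memoryless sources under a distortion constraint. Li, Chakraborty, and Tewari [7] test finite-order Markov sources under contamination, assuming common support, irreducibility, and aperiodicity.

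Optimal binary robust error is an optimal transport problem [8], here on exponentially many strings. The algorithms of [9], [10] for Markov chains optimize over causal couplings with costs that compare the two chains at equal times. Such restrictions can lose optimality [11], and these costs do not allow insertions or deletions. Randomized ablation [12] and randomized deletion [5] certify a given classifier, but do not compare it with the best one. We know of no earlier optimality guarantee for general Markov sources under edits.

Several of our tools are borrowed. Clipping a likelihood ratio and pairing it with least favorable distributions is due to Huber [13], and Lemma 3 is a variant of his construction. Skip lists are due to Pugh [14]. Geometrically discounted gapped counts appear in string kernels [15]. The stability of random deletion under edits is used in [5], and random hierarchies with weights proportional to scale are used for transport distances in [16]. The choice of scale in Appendix B is a standard energy-increment argument.

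## III. Problem Setup

Let $V$ be a countable alphabet containing a start symbol $\circ$. A *Markov source* is any stochastic matrix $P$ on $V$. It generates $\vec x=(x_1,\dots,x_d)$ by running $d\ge3$ steps from $x_0=\circ$. Since the row $P(\circ,\cdot)$ is arbitrary, so is the initial distribution.

The data come from $M\ge 2$ sources. An index $z$ is drawn with probability $\pi_z$, the string $\vec x$ is drawn from $P_z$, and the label is $y=\chi(z)$ for a given map $\chi$. A class may therefore be a mixture of several sources.

Let $\mathrm{ed}$ denote edit distance, in which insertions, deletions, and substitutions each cost one. Let $\mathcal B(\vec x,k)$ be the set of finite strings within distance $k$ of $\vec x$. The robust error of a classifier $\mathcal C$ and its optimal value are

$$\mathcal L(\mathcal C,k):=\mathbb P\big(\exists\,\vec x'\in\mathcal B(\vec x,k):\mathcal C(\vec x')\ne y\big),\qquad \mathcal L^*(k):=\inf_{\mathcal C}\mathcal L(\mathcal C,k).$$

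In the *binary setting* there are two equally likely sources $P_y$, $y\in\{\pm1\}$. With $\phi(u):=\log(1+e^{-u})$, the robust cross-entropy of a real-valued score $f$ and its optimal value are

$$\mathcal R(f,k):=\mathbb E\sup_{\vec x'\in\mathcal B(\vec x,k)}\phi\big(yf(\vec x')\big),\qquad \mathcal R^*(k):=\inf_f\mathcal R(f,k).$$

Both infima are unrestricted, and logarithms are natural.

An *attack* with budget $k$ is a randomized map from $(\vec x,y)$ to some $\vec x'\in\mathcal B(\vec x,k)$. Cross-entropy is minimized by the true posterior, so every such attack satisfies

$$H(y\mid\vec x')\le\mathcal R^*(k).\tag{1}$$

## IV. The Proposed Algorithm

Fix a budget $k\ge1$ and a tolerance $0<\eta\le1/4$. Set $\theta:=\log(2/\eta)$ and $\lambda:=\lceil6\log(d/\eta)\rceil$. Let $J$ be the least positive integer such that

$$2^J\ge80\,\theta k(J+1)/\eta,\tag{2}$$

and put $m:=\lambda2^J$ and $t_j:=2\theta\,2^{j-J}$ for $0\le j\le J$.

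### A. Gapped Trigrams

Consider an input of any length $n$, preceded by $x_0=\circ$. Give every position $i\ge1$, including those beyond $n$, an independent *level* $h_i\in\{0,\dots,J\}$ with $\mathbb P(h_i\ge j)=2^{-j}$. Set $h_0=J$.

There is a *node* $(i,j)$ for each position $i$ and each $0\le j\le h_i$. Let $i'$ be the first position after $i$ of level at least $j$. Each node has a *context* $\gamma$ and an *outcome* $o$.

- If $j=J$, then $\gamma=(J,x_i)$ and $o=x_{i'}$.
- If $j<J$, let $i''$ be the first position after $i$ of level greater than $j$. Then $\gamma=(j,x_i,x_{i''})$. The outcome is $o=x_{i'}$ if $i'<i''$, and $o=\varnothing$ if $i'=i''$.

Two successive positions $s<s'$ of level $J$ delimit a *block*, which consists of the nodes $(i,j)$ with $s\le i<s'$. The block is *active* if $s\le d-m$ and $s'\le n$. Given weights $w(\gamma,o)$, define

$$F_w(\vec x,\vec h):=\sum_{\text{nodes of active blocks}}w(\gamma,o),\qquad f_w(\vec x):=\mathbb E_{\vec h}\,F_w(\vec x,\vec h).$$

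The score $f_w$ is deterministic and linear in $w$. The probability that given positions form a level-$j$ node of an active block is an explicit product of elementary factors. Hence $f_w$ can be evaluated with $O(Jn^3)$ arithmetic operations.

### B. Multiscale Truncation

The *truncated weights* are the elements of

$$\mathcal W:=\{w:\ |w(\gamma,o)|\le2t_j\text{ whenever }\gamma\text{ has level }j\}.$$

The operation in [1] discards extreme terms. Ours caps each term at a value that depends on its scale.

In the binary setting, good weights can be written down. Define

$$G^y_j:=\sum_{q\ge0}(1-2^{-j})^qP_y^{\,q+1},$$

so that $G_0^y=P_y$. Set $K_y(b\mid J,a):=2^{-J}G^y_J(a,b)$, and for $j<J$ set

$$K_y(\varnothing\mid j,a,b):=\frac{G^y_j(a,b)}{G^y_{j+1}(a,b)},\qquad K_y(c\mid j,a,b):=\frac{2^{-j-1}G^y_j(a,c)\,G^y_{j+1}(c,b)}{G^y_{j+1}(a,b)}.\tag{3}$$

If the denominator vanishes, put all the mass on $\varnothing$. Lemma 2 shows that $K_y(\cdot\mid\gamma)$ is the law of the outcome in context $\gamma$.

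Fix a context of level $j$ and omit it from the notation. Let

$$\alpha_y(\xi):=\sum_o\big(K_y(o)-e^{t_j+y\xi}K_{-y}(o)\big)_+ .$$

Let $\xi=\xi(\gamma)$ be the smallest solution in $[-t_j,t_j]$ of

$$\alpha_{+}(\xi)=e^{\xi}\alpha_{-}(\xi),\tag{4}$$

which exists by Lemma 3. Define

$$w^\circ(\gamma,o):=\log\frac{K_+(o)}{K_-(o)}\quad\text{clipped to }[\xi-t_j,\ \xi+t_j],\tag{5}$$

with value $\xi$ if both probabilities vanish. Then $w^\circ\in\mathcal W$. For finite $V$, this construction requires $O(J)$ matrix inversions and one monotone scalar equation per context.

### C. Training and Multiple Classes

One can also minimize the convex function $\mathbb E\,\phi(yf_w(\vec x))$ over the box $\mathcal W$. By Theorem 1(a), it is within $\eta$ of the adversarial objective $\mathcal R(f_w,k)$ throughout $\mathcal W$. Adversarial training thus reduces to box-constrained logistic regression. The guarantees below hold for any $w\in\mathcal W$ whose objective is no larger than that of $w^\circ$.

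For $M$ sources, we compute one score for each pair, round the scores to a grid, and read the label from a table. We call this a *multiscale truncated classifier*. Its parameters $k$ and $\eta$ are part of the design. For fixed $M$ and $\eta$, the table used in Appendix B has size polynomial in $d$.

## V. Theoretical Framework

### A. Asymptotic Optimality

We begin with two sources. Throughout, $C_0$ and $C_1$ are universal constants, and

$$A:=C_0\,\eta^{-1}\log(1/\eta)\log^2(d/\eta).$$

*Theorem 1:* Let $k\ge1$ and $0<\eta\le1/4$.

(a) For every $w\in\mathcal W$ and all strings $\vec x,\vec x'$,
$$|f_w(\vec x)-f_w(\vec x')|\le(\eta/k)\,\mathrm{ed}(\vec x,\vec x').$$

(b) In the binary setting, for any two Markov sources, there is an attack that makes at most $Ak$ deletions and satisfies
$$\mathbb E\,\phi\big(yf_{w^\circ}(\vec x)\big)\le H(y\mid\vec x')+\eta.$$

Consequently,

$$\mathcal R^*(k)\le\mathcal R(f_{w^\circ},k)\le\mathcal R^*(Ak)+2\eta.\tag{6}$$

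The proof is in Appendix A. Together with Fano's inequality, parts (a) and (b) also give

$$\mathcal L(\operatorname{sgn}f_{w^\circ},k)\le\frac{H_{\rm b}(\mathcal L^*(Ak))+2\eta}{\log2},$$

where $H_{\rm b}$ is the binary entropy. So the explicit linear rule has small error whenever some classifier has small error at budget $Ak$. The next theorem matches the optimal error at every error level, and it allows several classes and mixtures.

*Theorem 2:* Consider any $M$ Markov sources, with any weights and labels. Let $k\ge1$, $0<\delta<1$, and

$$\Gamma:=\Big(\frac{M\log d}{\delta}\Big)^{C_1M^2/\delta^2}.$$

There is a multiscale truncated classifier $\mathcal C$ such that

$$\mathcal L^*(k)\le\mathcal L(\mathcal C,k)\le\mathcal L^*(\Gamma k)+\delta.$$

The proof is in Appendix B. The factor $\Gamma$ does not depend on the alphabet or on the transition matrices. For fixed $M$, the choice $\delta=\delta_d:=(\log\log d/\log d)^{1/3}$ gives $\Gamma=d^{O(\delta_d)}$, and hence the following.

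*Corollary 1:* Fix $M$ and $\alpha>0$, and let the sources vary arbitrarily with $d$. For large $d$, if some classifier has robust error at most $\varepsilon$ at budget $d^\alpha$, then some multiscale truncated classifier has robust error at most $\varepsilon+\delta_d$ at budget $d^{\alpha-O(\delta_d)}$.

### B. Other Sources and Attacks

*Corollary 2:* After a recoding of the input, Theorem 2 also holds in the following settings.

1. Time-inhomogeneous chains under the $\ell_0$–attack of [1], with factor $2\Gamma$.
2. Homogeneous chains of order $r$ under edits, with factor $r\Gamma$.
3. Homogeneous chains that stop at an end symbol or at length $d$, under edits, with factor $2\Gamma$.

*Proof:* Suppose that an $a$–Lipschitz encoding $E$ turns the data into those of Section III, and that a $b$–Lipschitz decoding $D$, defined on all strings, satisfies $D\circ E=\mathrm{id}$. Apply Theorem 2 to the encoded data at budget $ak$, and use $\mathcal C\circ E$. Any competitor $\mathcal C'$ gives a competitor $\mathcal C'\circ D$ on strings. Thus $\mathcal L(\mathcal C\circ E,k)\le\mathcal L^*(ab\Gamma k)+\delta$.

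In case 1, tag each token with its position. Decode coordinate $i$ as the first token tagged $i$, or as $\circ$ if there is none. Then $(a,b)=(1,2)$. In case 2, encode by overlapping $r$–tuples and decode by their last entries, so $(a,b)=(r,1)$. In case 3, pad to length $d$ with an absorbing symbol and decode by removing it, so $(a,b)=(2,1)$. ∎

*Remark:* The proofs apply to real-valued first-order chains with transition densities, with integrals in place of sums. Contexts where the denominator in (3) is infinite have probability zero and are treated like those where it vanishes. The function $\xi$ is measurable, being the smallest zero of a continuous monotone function. Case 1 then covers the Gaussian model of [1], although with a slower rate than is proved there.

### C. Long Gaps Are Needed

*Proposition 1:* For even $d$, there are two Markov sources with $\mathcal L^*(k)=0$ for all $k<d/4$ and the following property. For every $q\le d/2$, every classifier of the form $\operatorname{sgn}\sum_ig_i(x_i,\dots,x_{i+q-1})$ has robust error at least $1/4$ at budget $q$.

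*Proof:* Let each token consist of a bit and its position. The first half of the string repeats a uniform bit $a$. The second half repeats $b$, where $b=a$ in one class and $b\ne a$ in the other. Strings from different classes are at distance at least $d/2$, which gives the first claim.

Now overwrite the $q$ tokens after the midpoint with $\circ$. No window sees both bits, so the score has the form $u(a)+v(b)$. Its total over the two strings with $a=b$ equals its total over the other two. One of the four strings is therefore misclassified. ∎

In particular, clipping the usual next-token log-likelihood ratios can fail against two edits even when a linear budget is tolerable.

## VI. Discussion and Conclusion

For Markov models of text, our results confirm the suggestion of [1] that truncation is an effective defense. The truncation must act at all scales, with longer gaps allowed to carry proportionally more weight.

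The results concern known distributions, and we report no experiments. We have not optimized constants. The exponent of $\log d$ is $2$ in Theorem 1, but it depends on $M$ and $\delta$ in Theorem 2, and we leave open whether that dependence can be removed. General hidden Markov models are not covered, because their observed tokens do not separate the past from the future, as Lemma 2 requires.

## Appendix A: Proof of Theorem 1

We state three lemmas, derive the theorem from them, and then prove them.

*Lemma 1:* For $w\in\mathcal W$, one insertion or deletion changes $f_w$ by at most $40\theta(J+1)2^{-J}$.

Next, extend $\vec x$ to an infinite trajectory of its source, and arrange the nodes in a tree by the following rules.

- A node with context $(J,a)$ and outcome $b$ has children with contexts $(J-1,a,b)$ and $(J,b)$. The second child begins the next block.
- A node with context $(j,a,b)$ and outcome $\varnothing$ has one child, with context $(j-1,a,b)$.
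- A node with context $(j,a,b)$ and outcome $c\in V$ has children with contexts $(j-1,a,c)$ and $(j,c,b)$.

Children of level $-1$ are omitted. For a node with context $(j,a,b)$, the tokens appearing as outcomes in its subtree are exactly those strictly between its endpoints $a$ and $b$.

*Lemma 2:* Each $K_y(\cdot\mid\gamma)$ is a probability distribution. Given $y$, the tree is the branching process in which each node independently draws its outcome from $K_y(\cdot\mid\gamma)$.

We may therefore reveal outcomes in any adaptive order that visits parents before children. Each new outcome then has conditional law $K_y(\cdot\mid\gamma)$.

*Lemma 3:* In every context of level $j$, equation (4) has a solution in $[-t_j,t_j]$. Define

$$\widetilde K_y(o):=\min\{K_y(o),\ e^{t_j+y\xi}K_{-y}(o)\},$$

which has total mass $1-\alpha_y(\xi)$. Then:

1. $\widetilde K_+(o)=e^{w^\circ(o)}\widetilde K_-(o)$ for all $o$.
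2. If $\widetilde K_y(o)<K_y(o)$, then $w^\circ(o)=\xi+yt_j$.
3. $\sum_oK_y(o)e^{-yw^\circ(o)}\le1$.

*Proof of Theorem 1:* A substitution is a deletion followed by an insertion, so (a) follows from Lemma 1 and (2). Inequality (6) follows from (a), (b), and (1). We prove (b) in four steps.

*Step 1: Pruning the tree.* Given $(\vec x,y)$, the adversary samples the continuation of $\vec x$ and the levels. It processes blocks from left to right, visiting parents before children. It *censors* each visited node with probability $1-\widetilde K_y(o)/K_y(o)$, and it does not visit descendants of censored nodes. A token *survives* if it is the outcome of a visited, uncensored node.

Let $N$ be the sum of $t_j$ over the nodes censored so far. The adversary begins a block, including the first, if and only if

$$N\le\theta\quad\text{and at most }d-2m\text{ tokens have survived so far}.\tag{7}$$

Since $t_J=2\theta$, censoring a level-$J$ node ends the process. Every other processed block contributes a survivor, so the process terminates.

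Let $T$ record the visited nodes as a tree, with their contexts, the uncensored outcomes, and a mark on each censored node. It records neither positions nor censored outcomes. It determines the final value of $N$ and the string $s(T)$ of survivors.

By Lemma 2, the probability of $T$ given $y$ is a product with a factor $\widetilde K_y(o)$ for each uncensored node and a factor $\alpha_y(\xi)$ for each censored node. By (4) and Lemma 3(1), the log-likelihood ratio of $T$ is

$$\Lambda=\sum_{\text{uncensored}}w^\circ(\gamma,o)+\sum_{\text{censored}}\xi(\gamma).$$

Thus the posterior $p(y\mid T)$ is positive, and

$$-\log p(y\mid T)=\phi(y\Lambda),\qquad\mathbb E\,e^{-y\Lambda}=1.\tag{8}$$

*Step 2: The attack and its cost.* Let $\mathcal E$ be the event that, for each $1\le j\le J$, every run of $\lambda2^j$ consecutive positions in $\{1,\dots,d\}$ contains a position of level at least $j$. At most $d^2$ runs are involved, so

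$$\beta:=\mathbb P(\mathcal E^c)\le d^2e^{-\lambda}\le\eta^6/d^4.$$

On $\mathcal E$, every block that starts at or before $d-m$ ends at or before $d$, and is therefore active.

We claim that on $\mathcal E$ every processed block is active. Suppose this holds for the earlier blocks and a new one is begun. Each earlier censored node has some level $j<J$ and removes fewer than $\lambda2^{j+1}=mt_j/\theta$ tokens. By (7), at most $m$ tokens have been removed. The new block thus starts at or before $(d-2m)+m$, which proves the claim.

On $\mathcal A:=\mathcal E\cap\{N\le\theta\}$, the adversary outputs $\vec x'=s(T)$. Otherwise it outputs $\vec x$. On $\mathcal A$, the string $s(T)$ is a subsequence of $\vec x$, and it has more than $d-2m$ tokens because (7) failed. The attack therefore makes at most $\min\{2m,d\}$ deletions.

Minimality in (2) gives $2^J<160\theta kJ/\eta$ and $J=O(\log(k/\eta))$. Hence $2m\le Ak$ if $k\le d$, and $d\le Ak$ otherwise.

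*Step 3: The score on the clean string.* Write $F=F_{w^\circ}(\vec x,\vec h)$. Let $U$ be the sum of $w^\circ$ over the unvisited nodes of processed blocks and over all nodes of later blocks that start at or before $d-m$. By the claim and Lemma 3(2),

$$yF=y\Lambda+N+yU\quad\text{on }\mathcal E.\tag{9}$$

So each censoring adds its cost $t_j$ to the margin of the correct label.

Condition on $y$, $T$, and the censored outcomes. Reveal the unvisited nodes of processed blocks, and then the later blocks one at a time. The starting position of each later block is known before it is revealed. Whether the next node contributes to $U$ is therefore determined by the past. By Lemmas 2 and 3(3), the partial products of $e^{-yw^\circ}$ form a nonnegative supermartingale. The sum $U$ has finitely many terms almost surely, so Fatou's lemma gives $\mathbb E[e^{-yU}\mid y,T]\le1$.

Using (9), the concavity of $v\mapsto\log(1+v)$, and (8), we obtain

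$$\begin{aligned}\mathbb E[\phi(yF)\mathbb 1_{\mathcal E}]&\le\mathbb E\log\big(1+e^{-y\Lambda-N}e^{-yU}\big)\\&\le\mathbb E\log\big(1+e^{-y\Lambda-N}\big)\\&\le\mathbb E[\phi(y\Lambda)\mathbb 1_{N\le\theta}]+e^{-\theta}.\end{aligned}$$

Since $\log(1+v)\le\sqrt v$, Cauchy–Schwarz and (8) give $\mathbb E[\phi(y\Lambda)\mathbb 1_{\mathcal E^c}]\le\sqrt\beta$. Also $|F|\le d\sum_j2t_j\le8\theta d$, so $\phi(yF)\le1+8\theta d$ always. By convexity of $\phi$,

$$\mathbb E\,\phi(yf_{w^\circ}(\vec x))\le\mathbb E\,\phi(yF)\le\mathbb E[\phi(y\Lambda)\mathbb 1_{\mathcal A}]+e^{-\theta}+\sqrt\beta+(1+8\theta d)\beta.\tag{10}$$

*Step 4: Comparison with the entropy.* Let $q(y\mid\vec x')$ be the posterior after the attack, taken to be uniform at strings of probability zero. Put $Z:=q(y\mid s(T))/p(y\mid T)$. Then $\mathbb E[Z\mid T]=1$. Since $\log Z\le Z-1$ and $N$ is a function of $T$,

$$\mathbb E[\mathbb 1_{\mathcal A}\log Z]\le\mathbb E[Z\,\mathbb 1_{N\le\theta}]-\mathbb P(\mathcal A)=\mathbb P(N\le\theta)-\mathbb P(\mathcal A)\le\beta.$$

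On $\mathcal A$ we have $\phi(y\Lambda)=\log Z-\log q(y\mid\vec x')$. It follows that

$$\mathbb E[\phi(y\Lambda)\mathbb 1_{\mathcal A}]\le H(y\mid\vec x')+\beta.$$

Substitute this into (10). As $\theta\le1/\eta$, the error terms total at most $\eta/2+\eta^3/d^2+9\eta^5/d^3\le\eta$. ∎

*Proof of Lemma 1:* Put $B:=4\theta2^{-J}$, so that level-$j$ weights are bounded by $B2^j$. Insert a token after position $p$. Give corresponding positions of the two strings equal levels, and give the new token an independent level $h$. We bound the expected absolute change in $F_w$ from three sources.

First, suppose $h<J$. Nodes of level above $h$ keep their contexts and outcomes. At each level $j\le h$, one node is created. An old node $(i,j)$ can change only if $i\le p$ and no position in $(i,p]$ has level above $j$. Moving left from $p$, each position of level at least $j$ has level above $j$ with probability at least $1/2$. So there are at most two such old nodes in expectation. This case contributes at most

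$$\sum_{j<J}2^{-j}(2\cdot2+1)B2^j=5BJ.$$

Second, suppose $h=J$, which has probability $2^{-J}$. One block is cut in two. A position $i\ge1$ of level at least $j$ has level $J$ with probability $2^{j-J}$. The old block therefore has at most $2\cdot2^{J-j}$ level-$j$ nodes in expectation, and so do the two new blocks together. Charging all of these nodes contributes at most $4B(J+1)$.

Third, a block starting at $d-m>p$ is shifted out of the active range. Such a block exists with probability $2^{-J}$, and it then has $2^{J-j}$ level-$j$ nodes in expectation. This contributes at most $B(J+1)$.

The total is at most $10B(J+1)$. A deletion is the reverse of an insertion. ∎

*Proof of Lemma 2:* Omit $y$. For a string $\vec u$, let $P(a\vec ub)$ be the product of the transition probabilities along $a\vec ub$. If $\vec u$ carries levels, let $\omega(\vec u)$ be the product of their probabilities. Then $G_j(a,b)$ is the sum of $P(a\vec ub)\omega(\vec u)$ over all $\vec u$ whose levels are below $j$. Splitting at the first token of level $j$, if there is one, gives

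$$G_{j+1}=G_j+2^{-j-1}G_jG_{j+1}\qquad(j<J).$$

Hence (3) sums to one. The rows of $2^{-J}G_J$ sum to one as well.

Consider a subtree of positive probability whose root has context $(j,a,b)$ and whose interior string, with levels, is $\vec u$. We claim that the product of $K$ over its nodes equals

$$P(a\vec ub)\,\omega(\vec u)/G_{j+1}(a,b).\tag{11}$$

For the empty subtree at level $-1$, both sides equal one because $G_0=P$. In general, the $G$ factors in the numerator of (3) cancel the denominators contributed by the children. The factor $2^{-j-1}$ is the probability of the level of $c$. This proves (11) by induction on the size of the subtree.

Multiplying (11) at $j=J-1$ by $K(b\mid J,a)$ gives $2^{-J}P(a\vec ub)\omega(\vec u)$. This is the true probability of the block, given its first token $a$. The Markov property at successive positions of level $J$ completes the proof. ∎

*Proof of Lemma 3:* Write $t=t_j$, and let $\tau$ be the total variation distance between $K_+$ and $K_-$. The function $\alpha_+(\xi)-e^\xi\alpha_-(\xi)$ is continuous and nonincreasing. At $\xi=-t$ we have $\alpha_+=\tau\ge\alpha_-$, and at $\xi=t$ we have $\alpha_-=\tau\ge\alpha_+$. It therefore has a zero in $[-t,t]$.

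If $K_y(o)>e^{t+y\xi}K_{-y}(o)$ for some $y$, then $w^\circ(o)=\xi+yt$, $\widetilde K_y(o)=e^{t+y\xi}K_{-y}(o)$, and $\widetilde K_{-y}(o)=K_{-y}(o)$. Otherwise neither probability is reduced and there is no clipping. This proves (1) and (2). These statements and (4) give

$$\sum_oK_y(o)e^{-yw^\circ(o)}=\sum_o\widetilde K_{-y}(o)+\alpha_ye^{-y\xi-t}=1-\alpha_{-y}+\alpha_{-y}e^{-t}\le1.\qquad∎$$

## Appendix B: Proof of Theorem 2

We find a scale at which the adversary can rarely change the rounded scores, but can destroy nearly all other information about the source. Set

$$\eta:=\Big(\frac\delta{4M}\Big)^8,\qquad r:=\lceil64M^2/\delta^2\rceil,\qquad\rho:=M^3\sqrt\eta.$$

Let $\mu_z$ be the law of the string under source $z$. Let $\langle\cdot\rangle$ denote the average over ordered pairs $z\ne z'$ with weights $\pi_z/(M-1)$.

*Step 1: Choosing the scale.* For each unordered pair $\{z,z'\}$ and each $0\le i\le r$, apply Theorem 1 at budget $A^ik$, treating the two sources as equally likely. This gives a score $f^i_{zz'}$ with clean cross-entropy $R^i_{zz'}$, and an attack with conditional entropy $H^i_{zz'}$, such that

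$$0\le R^i_{zz'}\le H^i_{zz'}+\eta\le1.$$

By telescoping, some $i<r$ satisfies $\langle R^{i+1}-R^i\rangle\le1/r$. Fix this $i$ and put $\kappa:=A^{i+1}k$. We use the attacks of stage $i$ and the scores of stage $i+1$. These attacks have budget $\kappa$, and these scores change by at most $\eta$ under $\kappa$ edits.

*Step 2: The classifier.* For $u\in[0,1)$, let $Y(\vec x)$ be the vector with entries

$$Y_{zz'}(\vec x):=\big\lfloor f^{i+1}_{zz'}(\vec x)/\sqrt\eta+u\big\rfloor.$$

Its level sets are called *cells*. Call $\vec x$ *unstable* if one of the numbers being rounded is within $\sqrt\eta$ of an integer. Otherwise $Y$ is constant on $\mathcal B(\vec x,\kappa)$. For uniform $u$, each string is unstable with probability at most $M^2\sqrt\eta$. We can therefore fix $u$ such that $\sum_z\mu_z(\text{unstable})\le\rho$.

Let $\mathcal C$ output the most likely label given $Y$ on clean data, and let $L_Y$ be its clean error. Since $k\le\kappa$,

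$$\mathcal L(\mathcal C,k)\le L_Y+\rho.\tag{12}$$

*Step 3: The attacked sources nearly agree within cells.* Fix a pair, with $z$ as its positive class. Let $Q_{zz'}$ and $Q_{z'z}$ be the laws of the attacked strings from $z$ and $z'$. The score $g:=\sqrt\eta\,Y_{zz'}$ satisfies $|g(\vec x')-f^{i+1}_{zz'}(\vec x)|\le\sqrt\eta+\eta$. Its cross-entropy on attacked data therefore exceeds $H^i_{zz'}$ by an amount $\epsilon_{zz'}$ with

$$0\le\epsilon_{zz'}\le R^{i+1}_{zz'}-R^i_{zz'}+3\sqrt\eta.$$

This excess is the expected Kullback–Leibler divergence from the true posterior to the prediction $\sigma:=1/(1+e^{-g})$. Pinsker's and Jensen's inequalities give

$$\|(1-\sigma)Q_{zz'}-\sigma Q_{z'z}\|_1\le\sqrt{2\epsilon_{zz'}}.$$

Now modify the attacks to leave unstable strings unchanged, and keep the notation $Q$. The displayed norm increases by at most $2\rho$. The modified attacks preserve cells, so $Q_{zz'}(v)=\mu_z(v)$ for every cell $v$. Define

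$$\Delta_{zz'}(v):=\min\{\mu_z(v),\mu_{z'}(v)\}\;\mathrm{TV}\big(Q_{zz'}(\cdot\mid v),\,Q_{z'z}(\cdot\mid v)\big),$$

with value zero if the minimum vanishes.

For probability measures $\nu,\nu'$ and numbers $a\ge b\ge0$, we have $\|a\nu-b\nu'\|_1\ge a\,\mathrm{TV}(\nu,\nu')$, because $(a\nu-b\nu')_+\ge a(\nu-\nu')_+$. On each cell, $\sigma$ is constant and $\max\{\sigma,1-\sigma\}\ge1/2$. Hence

$$\Delta_{zz'}:=\sum_v\Delta_{zz'}(v)\le2\sqrt{2\epsilon_{zz'}}+4\rho.$$

Averaging over pairs gives

$$\langle\Delta\rangle\le\sqrt{8/r+24\sqrt\eta}+4\rho\le\frac\delta{2M}+4\rho.\tag{13}$$

*Step 4: The lower bound.* Let $\mathcal C'$ be any classifier. Let $S_y$ be the set of strings whose entire ball of radius $2\kappa$ receives label $y$, and define $S'_y$ in the same way with radius $\kappa$.

For each cell $v$ that has positive mass under some source, choose $z^*$ to maximize $\mu_z(v)$. Put $p_v(y):=\mu_{z^*}(\mathcal C'=y\mid v)$. For $z\ne z^*$,

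$$\begin{aligned}\mu_z(S_y\cap v)&\le Q_{zz^*}(S'_y\cap v)\\&\le\mu_z(v)\,Q_{z^*z}(S'_y\mid v)+\Delta_{zz^*}(v)\\&\le\mu_z(v)\,p_v(y)+\Delta_{zz^*}(v).\end{aligned}$$

The first inequality holds because the attack maps $S_y\cap v$ into $S'_y\cap v$. The second uses $\mu_z(v)\le\mu_{z^*}(v)$. The third holds because a string whose attacked version lies in $S'_y$ must itself receive label $y$. For $z=z^*$, the final bound holds without the error term.

Set $y=\chi(z)$, multiply by $\pi_z$, and sum over $z$ and $v$:

$$1-\mathcal L(\mathcal C',2\kappa)\le\sum_{z,v}\pi_z\mu_z(v)\,p_v(\chi(z))+(M-1)\langle\Delta\rangle.$$

The sum on the right is the accuracy of a randomized rule that sees only $Y$, so it is at most $1-L_Y$. Combining this with (12) and (13) yields

$$\mathcal L(\mathcal C,k)\le\mathcal L^*(2\kappa)+\delta/2+4M\rho\le\mathcal L^*(2\kappa)+\delta.$$

Finally, $A\le(M\log d/\delta)^{O(1)}$, so $2\kappa\le2A^rk\le\Gamma k$ for a suitable $C_1$. Since $\mathcal L^*$ is nondecreasing, the theorem follows. ∎

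## References

[1] M. Beliaev, P. Delgosha, H. Hassani, and R. Pedarsani, "Efficient and robust classification for sparse attacks," *IEEE J. Sel. Areas Inf. Theory*, 2024, doi: 10.1109/JSAIT.2024.3397187.

[2] P. Delgosha, H. Hassani, and R. Pedarsani, "Robust classification under $\ell_0$ attack for the Gaussian mixture model," *SIAM J. Math. Data Sci.*, vol. 4, no. 1, pp. 362–385, 2022.

[3] P. Delgosha, H. Hassani, and R. Pedarsani, "Binary classification under $\ell_0$ attacks for general noise distribution," 2022, *arXiv:2203.04855*.

[4] D. Jin, Z. Jin, J. T. Zhou, and P. Szolovits, "Is BERT really robust? Natural language attack on text classification and entailment," 2019, *arXiv:1907.11932*.

[5] Z. Huang, N. G. Marchant, K. Lucas, L. Bauer, O. Ohrimenko, and B. I. P. Rubinstein, "RS-Del: Edit distance robustness certificates for sequence classifiers via randomized deletion," 2023, *arXiv:2302.01757*.

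[6] M. Barni and B. Tondi, "Source distinguishability under distortion-limited attack: An optimal transport perspective," *IEEE Trans. Inf. Forensics Security*, vol. 11, no. 10, 2016.

[7] J. Li, S. Chakraborty, and A. Tewari, "Robust detection of LLM-generated text under contamination," 2026, *arXiv:2609.29935*.

[8] A. N. Bhagoji, D. Cullina, and P. Mittal, "Lower bounds on adversarial robustness from optimal transport," 2019, *arXiv:1909.12272*.

[9] K. O'Connor, K. McGoff, and A. B. Nobel, "Optimal transport for stationary Markov chains via policy iteration," 2020, *arXiv:2006.07998*.

[10] S. Calo, A. Jonsson, G. Neu, L. Schwartz, and J. Segovia-Aguas, "Bisimulation metrics are optimal transport distances, and can be computed efficiently," 2024, *arXiv:2406.04056*.

[11] M. H. Ellis, "The $\bar d$-distance between two Markov processes cannot always be attained by a Markov joining," *Israel J. Math.*, vol. 24, 1976.

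[12] A. Levine and S. Feizi, "Robustness certificates for sparse adversarial attacks by randomized ablation," in *Proc. AAAI Conf. Artif. Intell.*, 2020, pp. 4585–4593.

[13] P. J. Huber, "A robust version of the probability ratio test," *Ann. Math. Statist.*, vol. 36, no. 6, pp. 1753–1758, 1965.

[14] W. Pugh, "Skip lists: A probabilistic alternative to balanced trees," *Commun. ACM*, vol. 33, no. 6, pp. 668–676, 1990.

[15] H. Lodhi, C. Saunders, J. Shawe-Taylor, N. Cristianini, and C. Watkins, "Text classification using string kernels," *J. Mach. Learn. Res.*, vol. 2, pp. 419–444, 2002.

[16] P. Indyk and N. Thaper, "Fast image retrieval via embeddings," in *Proc. 3rd Int. Workshop Statist. Comput. Theories Vis.*, 2003.
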